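# A short proof of the local sphere-packing bounds on decoding neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message-passing decoder estimates each bit from a limited neighborhood of channel outputs. Sahai and Grover bounded the bit-error probability of any code from below in terms of the neighborhood size, and Grover, Woyach and Sahai used these bounds to study total power consumption. This paper gives a short proof of the bounds for both the binary symmetric channel (BSC) and the real, average-power-constrained AWGN channel. After Fano's inequality, the proof consists of one application of Jensen's inequality, evaluated at two noise levels. It needs no typical set, no tail estimate and no convexity lemma.

The proof covers every test channel at least as noisy as the true one. At rates up to capacity this includes every test channel in the original statements, and the bounds improve by a factor of at least two. Above capacity the original statements also admit less noisy test channels, and for those we show that they can fail.

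## I. Introduction

Over a short link, decoding can cost as much power as transmission. To study this tradeoff, Grover, Woyach and Sahai [1] adapted Thompson's VLSI model [3] to decoders. In their model, power is spent on iterations, and iterations determine how many channel outputs can influence a decoded bit. Their lower bounds on power rest on Theorems 1 and 2 of [1], which limit how reliable a bit can be if it depends on only $n$ outputs.

These theorems are stated without proof in [1]. The only proof we know is that of Sahai and Grover [2, Appendices I and II].¹ It follows the test-channel approach to sphere-packing of Haroutunian [4] and Blahut [5]. A code must make many errors on a test channel whose capacity is below the rate, and these errors are then transferred to the true channel. The transfer is the laborious part. For each bit, a tail bound is used to discard atypical noise, and the likelihood ratio is bounded on what remains. The resulting per-bit bound is a nonlinear function of that bit's error probability, and it must be shown to be convex before one can average over bits. All of this is done separately for the two channels.

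Can the transfer be done in one step? We keep the test channel and make two changes. First, we choose the bit at random before changing measure, so there is only one error event and nothing left to average. Second, we condition on this event instead of truncating it. Jensen's inequality then gives a lower bound on the error probability at *every* noise level, in terms of one unknown number: the mean noise in the neighborhood of a wrongly decoded bit. That number cannot be large, because otherwise the lower bound would exceed one at some noise level.

The ingredients are classical. The Jensen step is the log-sum inequality, in the form that underlies the EM algorithm [6]. The principle that conditioning on a likely event can move a product measure only slightly appears in Csiszár [7] and Marton [8]. Tyagi and Watanabe [9], building on Gu and Effros, prove strong converses by conditioning on correct decoding. Atar and Merhav [10] compare error probabilities under two channels in a related way, using Rényi divergence. Our contribution is the short derivation of the neighborhood bounds from these ideas.

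Section II-A gives the model, Section II-B states the bounds, and Section II-C proves them. Section II-D derives the consequence for total power. Section III discusses a refinement and the situation above capacity.

¹ *Our summary of these appendices is from memory. No proof below depends on it.*

## II. A point-to-point link with local decoding

### A. Model, definitions and notation

A message $B=(B_1,\dots,B_k)$ of independent fair bits is sent in $m$ channel uses, at rate $R=k/m$. A random variable $U$, independent of the message and the noise, holds all private and shared randomness of the encoder and decoder. The codeword $X$ is an arbitrary function of $(B,U)$, and $Y$ is the channel output.

**Definition 1.** A decoder has *neighborhood size at most $n$* if, for each $i$, its estimate $\hat B_i$ is a function of $U$ and of the outputs in a fixed set $S_i$ of at most $n$ positions.

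We take $n\ge1$, since a decoder that sees no outputs has error probability $1/2$. Both channels add i.i.d. noise, indexed by a *noise level* $x$.

- **BSC.** The noise is Bernoulli$(x)$, added modulo 2, with $0<x<1$. Here
$$C(x)=1-h_b(x),\qquad D(t\|x)=t\ln\frac tx+(1-t)\ln\frac{1-t}{1-x}.$$
- **AWGN.** The noise is real Gaussian with variance $x>0$, and $\mathbb E\|X\|^2\le mP_R$. Here
$$C(x)=\frac12\log_2\Big(1+\frac{P_R}{x}\Big),\qquad D(t\|x)=\frac12\Big(\frac tx-1-\ln\frac tx\Big).$$

The capacity $C$ and the binary entropy $h_b$ are in bits, and $h_b^{-1}$ takes values in $[0,\frac12]$. Divergences are in nats.

Fix the encoder and decoder, and let
$$e(x)=\frac1k\sum_{i=1}^k\Pr\nolimits_x(\hat B_i\ne B_i)$$
be their average bit-error probability at noise level $x$. The true level is $p$, so $\langle P_e\rangle=e(p)$. A *test level* is a level $g$ with $C(g)<R$. For a test level, put
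$$a=h_b^{-1}\Big(1-\frac{C(g)}{R}\Big)\in\Big(0,\frac12\Big],\qquad u=\ln\frac1a .$$
For the AWGN channel, $p$ and $g$ are the variances called $\sigma_0^2$ and $\sigma_G^2$ in [1].

### B. Lower bounds on the error probability in terms of neighborhood size

Both theorems hold for any code of rate $R$ and any decoder of neighborhood size at most $n$.

**Theorem 1 (BSC).** *Let $0<p\le g\le\frac12$ and $C(g)<R$. Put $K(g)=\inf_{0<\eta<1-g}D(g+\eta\|g)/\eta^2$. Then*
$$\langle P_e\rangle\ \ge\ a\,e^{-nD(g\|p)}\left(\frac{p(1-g)}{g(1-p)}\right)^{\sqrt{nu/K(g)}}.\tag{1}$$

**Theorem 2 (AWGN).** *Let $0<p\le g$ and $C(g)<R$. Then*
$$\langle P_e\rangle\ \ge\ a\exp\left(-nD(g\|p)-\big(\sqrt{2nu}+u\big)\Big(\frac gp-1\Big)\right).\tag{2}$$

Pinsker's inequality gives $K(g)\ge2$, so (1) is well defined.

In this notation, Theorems 1 and 2 of [1] read
$$\langle P_e\rangle\ \ge\ \sup_{g\le 1/2:\ C(g)<R}\ \frac a2\,e^{-nD(g\|p)}\left(\frac{p(1-g)}{g(1-p)}\right)^{\sqrt{n\ln(2/a)/K(g)}},\tag{3}$$
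$$\langle P_e\rangle\ \ge\ \sup_{g:\ C(g)<R}\ \frac a2\exp\left(-nD(g\|p)-\sqrt n\Big(\frac32+2\ln\frac2a\Big)\Big(\frac gp-1\Big)\right).\tag{4}$$
(The BSC bound is written with base-2 logarithms in [1], which does not change its value.)

For $g\ge p$, the right side of (1) is at least twice the corresponding term of (3), because $u\le\ln(2/a)$ and the base of the power is at most one. The same holds for (2) and (4), because $\sqrt{2u}\le\frac12+u$ gives
$$\sqrt{2nu}+u\le\sqrt n\,\big(\tfrac12+2u\big).$$

If $R\le C(p)$, every $g$ in the two suprema exceeds $p$. **So Theorems 1 and 2 imply (3) and (4) in full at all rates up to capacity.** The statements in [1] do not spell out a restriction on the rate, but Section III shows that one is needed.

### C. Proofs of the bounds

The first lemma is the standard converse for bit errors, which is also the starting point of [2].

**Lemma 1.** *If $C(g)<R$, then $e(g)\ge a$.*

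*Proof.* Run the code at level $g$. Fano's inequality for each bit and the concavity of $h_b$ give
$$H(B\mid Y,U)\le\sum_iH(B_i\mid\hat B_i)\le k\,h_b(e(g)).$$
Hence
$$k-k\,h_b(e(g))\le I(B;Y\mid U)\le I(X;Y)\le mC(g),$$
where the last step is the usual capacity bound for a memoryless channel [11]. Thus $h_b(e(g))\ge1-C(g)/R$. ∎

The second lemma performs the whole transfer between channels.

**Lemma 2.** *Suppose $e(g)>0$. There is a number $\theta$, in $[0,1]$ for the BSC and in $(0,\infty)$ for the AWGN channel, such that for every noise level $x$,*
$$e(x)\ \ge\ e(g)\exp\Big(-n\big[D(\theta\|x)-D(\theta\|g)\big]\Big).\tag{5}$$

*Proof.* Draw $J$ uniformly from $\{1,\dots,k\}$, independently of everything else. Let $Z=(Z_1,\dots,Z_n)$ list the noise samples at the positions in $S_J$, padded with fresh noise samples if $|S_J|<n$. At level $x$, the $Z_j$ are i.i.d. and independent of $(J,B,U)$, whose law does not depend on $x$. The event $A=\{\hat B_J\neq B_J\}$ is a fixed set of values of $(J,B,U,Z)$, and $\Pr_x(A)=e(x)$.

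Let $T=\frac1n\sum_jZ_j^2$. For the BSC this is the fraction of flipped positions. The mass function or density of $Z$ is, respectively,
$$f_x=x^{nT}(1-x)^{n(1-T)}\qquad\text{or}\qquad f_x=(2\pi x)^{-n/2}e^{-nT/(2x)}.$$
In both cases $\ln(f_g/f_x)=n[D(T\|x)-D(T\|g)]$, and this is an affine function of $T$. Put $\theta=\mathbb E_g[T\mid A]$, which is finite since $\mathbb E_gT=g$ and $\Pr_g(A)>0$. By Jensen's inequality,
$$e(x)=e(g)\,\mathbb E_g\Big[\frac{f_x}{f_g}\,\Big|\,A\Big]\ \ge\ e(g)\exp\Big(-\mathbb E_g\Big[\ln\frac{f_g}{f_x}\,\Big|\,A\Big]\Big).$$
Since $\ln(f_g/f_x)$ is affine in $T$, its conditional mean is its value at $T=\theta$. This is (5). ∎

*Proof of Theorems 1 and 2.* By Lemma 1, (5) holds with $e(g)$ replaced by $a$. We use it twice.

First let $x\to\theta$. Since $e(x)\le1$ and $D(\theta\|x)\to0$,
$$nD(\theta\|g)\le u.\tag{6}$$

Next take $x=p$. The affine function $t\mapsto D(t\|p)-D(t\|g)$ equals $D(g\|p)$ at $t=g$. Writing $\lambda$ for its slope,
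$$\langle P_e\rangle\ \ge\ a\exp\big(-nD(g\|p)-n\lambda(\theta-g)\big).\tag{7}$$
It remains to read off from (6) how large $\theta-g$ can be.

*BSC.* Here $\lambda=\ln\frac{g(1-p)}{p(1-g)}\ge0$. If $\theta>g$, the definition of $K(g)$ gives $K(g)(\theta-g)^2\le D(\theta\|g)\le u/n$, using continuity when $\theta=1$. So in all cases $n(\theta-g)\le\sqrt{nu/K(g)}$, and (7) gives (1).

*AWGN.* Here $\lambda=\frac12\big(\frac1p-\frac1g\big)\geq 0$. With $r=\theta/g$,
$$n\lambda(\theta-g)=\frac n2(r-1)\Big(\frac gp-1\Big).\tag{8}$$
From $\ln r\le2(\sqrt r-1)$ and (6),
$$(\sqrt r-1)^2\le r-1-\ln r\le \frac{2u}n.$$
So $r\le\big(1+\sqrt{2u/n}\big)^2$, that is, $\frac n2(r-1)\le\sqrt{2nu}+u$. Now (7) gives (2). ∎

### D. The consequence for total power

In the decoder model of [1], each processing element holds at most one channel output and is wired to at most $\zeta$ others. For $\zeta\ge3$, the neighborhoods after $l$ iterations have size at most
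$$1+\zeta\sum_{j=0}^{l-1}(\zeta-1)^j\le3(\zeta-1)^l.$$
The model charges a total power $P_{total}\ge\xi_TP_R+\gamma l$, where $\xi_T>0$ is the path loss and $\gamma>0$ is the weighted power per iteration.

Let $\sigma_0^2$ be the noise variance and $s=P_R/\sigma_0^2$. The BSC arises from hard decisions on antipodal signals, so its crossover probability is the Gaussian tail $p=Q(\sqrt s)$. The doubly logarithmic growth found in [1] now follows, uniformly in the transmit power.

**Corollary 1.** *Fix $R,\xi_T,\gamma,\sigma_0^2>0$ and $\zeta\ge3$. There is a constant $c$, depending only on these parameters, such that on either channel, at any $P_R$, every system in this model with $\langle P_e\rangle\le\frac12$ satisfies*
$$P_{total}\ \ge\ \frac{\gamma}{\ln(\zeta-1)}\,\ln\ln\frac1{\langle P_e\rangle}-c .$$

*Proof.* We first show that
$$\ln\frac1{\langle P_e\rangle}\le c_1n(1+s),\tag{9}$$
where $c_1$ depends only on $R$.

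For the BSC take $g=\frac12$, so that $a=\frac12$. Then (1) gives $\ln(1/\langle P_e\rangle)\le\ln2+\frac32n\ln(1/p)$. Integrating the Gaussian density over $[\sqrt s,\sqrt s+1]$ gives $\ln(1/p)\le s+2$, and (9) follows.

For the AWGN channel take $g=\sigma_0^2+P_R/(2^R-1)$. Then $C(g)\le R/2$, so $a\ge h_b^{-1}(\frac12)$. Also $2D(g\|p)\le g/p-1=s/(2^R-1)$. Substituting in (2) gives (9).

Put $\beta=\gamma/\ln(\zeta-1)$. Combining (9) with $n\le3(\zeta-1)^l$,
$$P_{total}\ \ge\ \beta\ln\ln\frac1{\langle P_e\rangle}-\beta\ln(3c_1)+\big[\xi_T\sigma_0^2s-\beta\ln(1+s)\big].$$
The bracket is bounded below on $s\ge0$. ∎

## III. Discussion and conclusions

**The Lambert-function bound.** Sahai and Grover give a second AWGN bound [2, Eq. (12)]. It replaces $\sqrt n\big(\frac32+2\ln\frac2a\big)$ in (4) by $\frac n2(r_0-1)$, where $r_0\ge1$ solves
$$r_0-1-\ln r_0=\frac2n\ln\frac2a.$$
They express $r_0$ through the Lambert $W$ function and impose a side condition on $g$. Inequality (6) gives $r\le r_0$ directly. By (7) and (8), this bound therefore holds for every test level $g\ge p$, without the side condition.

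**Rates above capacity.** If $R>C(p)$, the suprema in (3) and (4) include levels $g<p$, and both statements then fail for large $n$. To see this, fix such a rate (with $R<1$ for the BSC) and let $a_0=h_b^{-1}(1-C(p)/R)>0$. Every $g$ close enough to $p$ is a test level, and $a\to a_0$ as $g\to p$.

For the AWGN channel take $g=p(1-n^{-1/2})$. Then $nD(g\|p)\to\frac14$, and the term in (4) tends to $(2/a_0)e^{5/4}>1$.

For the BSC put $v=p(1-p)$ and $t=\sqrt{2v\ln(2/a_0)}$, and take $g=p-t/\sqrt n$. Then
$$nD(g\|p)\to \frac{t^2}{2v},\qquad \sqrt n\,\ln\frac{p(1-g)}{g(1-p)}\to\frac tv.$$
Letting $\eta\to0$ in the definition of $K$ gives $K(g)\le1/(2g(1-g))$. So the term in (3) has lower limit at least $\frac{a_0}2e^{t^2/v-t^2/(2v)}=1$.

But a decoder that is wired to $n$ outputs per bit and always answers $0$ has $\langle P_e\rangle=\frac12$. Thus the condition $g\ge p$ cannot simply be dropped. With it, Theorems 1 and 2 hold at all rates.

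**What the proof uses.** Locality enters only through the fact that the error event of a random bit involves $n$ noise samples. The channel enters the transfer only through the fact that its log-likelihood ratios are affine in a single statistic. The correction terms of order $\sqrt n$ in (1) and (2) both come from solving the same inequality, $nD(\theta\|g)\le u$, for $\theta$.
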